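\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gG}{\succeq^{\mathrm G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{Comparing Hard Evidence in Large Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender holds hard evidence on each of many issues and communicates with a receiver through a mediator. We determine the rate at which cheap talk must be added to one finite evidence structure for it to induce every mediated outcome of another, whatever the preferences. The rate is governed by an index \(\gamma\), computed from a concave program for a single issue. If \(\gamma>1\), no cheap talk is needed once the issues are numerous. If \(\gamma=1\), logarithmically many bits suffice. If \(\gamma<1\), the number of bits must grow at least linearly. In contrast to Blackwell's order, dominance on one issue does not imply dominance on many. The proof rests on a result for arbitrary finite structures: the garbling order of Whitmeyer and Zhang is NP-hard to decide, but a linear program gives the required number of cheap-talk labels up to a logarithmic factor. We also classify evidence structures up to large-sample equivalence. For type-independent sender preferences, we find the rate when each type shares his evidence with sufficiently many others.
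\end{abstract}

\section{Introduction}

Hard evidence serves two purposes. It prevents some types of a sender from imitating others, and it provides the vocabulary in which he describes what he knows. When he can attach an unlimited amount of cheap talk to his documents, only the first purpose matters. When he must choose among prescribed filings or certificates, both do, and it is much less clear what makes one system of evidence better than another.

\citet{wz} give an answer in the spirit of \citet{blackwell}. One evidence structure induces all the mediated outcomes of another exactly when every reporting strategy under the second is a suitable garbling of some reporting strategy under the first. Blackwell's condition is a linear program, but theirs is a continuum of nonnegative matrix factorization problems. They reduce it to a finite condition for type-independent preferences when the first structure has enough messages to tell all types apart, so that vocabulary is not scarce. This leaves open which features of two structures determine their ranking in general, and how far one falls short when it does not dominate. We answer both questions up to a logarithmic factor for any two finite structures, and with the exact exponent when the sender has evidence on many issues.

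We measure the shortfall by the number of cheap-talk labels that must be attached to the messages of the first structure before it dominates the second. There are two simple ways to use a message of the first structure. It can \emph{name} a type, in which case the mediator plays that type's old strategy on his behalf. Or it can \emph{quote} a message of the second structure, in which case the mediator proceeds as though that message had been sent. General garblings can be far more intricate. Theorem~\ref{thm:one} shows that they save at most a logarithmic factor in the number of labels, so that this number is approximated by a linear program that divides messages among names and quotations. Proposition~\ref{prop:hard} shows that the logarithmic factor in this approximation is necessary and that the exact comparison is NP-hard.

Our main result concerns a sender with \(t\) issues, such as a firm with many products. The same evidence technology applies to each issue, while priors and payoffs may link the issues in any way. Consider a type and a message that he can send under the second structure. Let \(X\) be the total weight with which his substitutes for that message under the first structure name him, and let \(Y\) be the total weight with which they quote it. Define
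\[
\gamma=\max\ \min\ X^sY^{1-s},
\]
where the minimum is over type--message pairs and the maximum is over the weights and one exponent \(s\in[0,1]\). Suppose the first structure can prove every set of types that the second can; otherwise no amount of cheap talk suffices. Theorem~\ref{thm:main} shows that the required number of labels is \(\max\{1,\gamma^{-t}\}\) up to a factor polynomial in \(t\). The first structure eventually dominates without help if \(\gamma>1\), and it needs only \(\log_2t+O(1)\) bits if \(\gamma=1\). If \(\gamma<1\), it needs \(\log_2(1/\gamma)\) bits per issue, even to approximate every outcome uniformly over types.

This ranking behaves differently from the ranking of experiments. A Blackwell garbling can be applied separately to each observation, so dominance passes to repeated samples. An evidence structure can dominate another on one issue and fall exponentially short on many. Redundancy also nearly disappears. Corollary~\ref{cor:class} shows that two structures are equivalent in large samples only if they are identical up to renaming, or if they prove the same sets and both satisfy the richness condition of \citet{wz}.

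We also study the weaker order that corresponds to type-independent sender preferences. Theorem~\ref{thm:indep} gives an upper bound on the rate and shows that it is exact when each type shares his evidence with sufficiently many other types. This rate is NP-hard to compute. The comparison over all preferences is thus the one with the simpler answer.

\subsection{Related work}

The closest paper is \citet{wz}, from which we take the model, both garbling orders, and their interpretation in terms of outcomes. An earlier literature studies revelation principles with evidence.\footnote{See \citet{gl}, \citet{fk}, \citet{bw}, and \citet{ds}. \citet{appv} show that it is NP-hard to decide whether a given social choice function is implementable under partial verification.} Naming is the construction behind those principles. We ask how many messages are needed when naming may be combined with any other construction.

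Our question is also the counterpart for evidence of the comparison of experiments in large samples.\footnote{\citet{mpst} characterize that comparison by R\'enyi divergences for generic pairs of bounded two-state experiments. \citet{ffht} treat more states.} The object being compared here is a set of strategies, and a strategy on \(t\) issues need not be a product. The order is consequently not preserved by products, and the results for experiments do not apply.

Several of our tools come from elsewhere. Assigning meanings to messages at random is the idea behind codes for memories with defects \citep{kt,gp} and approximations of the domatic number \citep{fhks}. Linear programs that multiply across copies are standard in zero-error coding and channel simulation \citep{shannon,clmw}. Raising a matrix entrywise to a high power is the passage to tropical factorization; see \citet{dss} for tropical notions of rank. Factorizing a given matrix with prescribed supports is studied by \citet{lrg}. To our knowledge, the lower bound on arbitrary garblings in Theorem~\ref{thm:one} and the geometric-mean criterion in Theorem~\ref{thm:main} are new.

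\section{Model}\label{sec:model}

A sender (he) has a type \(\theta\) in a finite set \(\Theta\). An \emph{evidence structure} \(\cE\) consists of a finite message set \(M\) and, for each \(m\in M\), the nonempty set \(E_m\subseteq\Theta\) of types who can send \(m\). Different messages may have the same set. At least one message is \emph{common}, meaning that \(E_m=\Theta\). A set of types is \emph{provable} if it is a union of sets \(E_m\), and \(\cP\) is the family of provable sets.

An \emph{environment} consists of a full-support prior, a finite action set \(A\), and payoffs \(u,v\colon A\times\Theta\to\R\) for the receiver (she) and the sender. A mediator commits to a stochastic map from messages to a finite set of signals. The sender submits an available message, and the receiver acts after seeing only the signal. In equilibrium, each type's messages are optimal, and the receiver best responds after every signal to a belief that obeys Bayes' rule whenever the signal has positive probability. A map \(q\colon\Theta\to\Delta(A)\) is a \emph{mediation outcome} if it gives the distribution of actions at each type in an equilibrium for some mediator.

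We compare structures \(\cE^1\) and \(\cE^2\) on the same type space, writing \(m\) for messages of the first and \(n\) for messages of the second. For nonempty \(B\subseteq\Theta\), let \(M^i_B\) be the set of messages of \(\cE^i\) whose sets are contained in \(B\). Let \(\Sigma_i(B)\) be the set of \emph{reporting matrices} on \(B\): row-stochastic \(B\times M^i_B\) matrices in which each type uses only messages available to him. \citet{wz} write \(\cE^1\succeq\cE^2\) if
\begin{equation}\tag{E}\label{eq:E}
\begin{gathered}
\text{for every nonempty }B,\text{ every }S^2\in\Sigma_2(B)\text{ equals }S^1K\\
\text{for some }S^1\in\Sigma_1(B)\text{ and some row-stochastic }K,
\end{gathered}
\end{equation}
and \(\cE^1\gG\cE^2\) if
\begin{equation}\tag{G}\label{eq:G}
\begin{gathered}
\text{every }S^2\in\Sigma_2(\Theta)\text{ equals }S^1K\text{ for some }S^1\in\Sigma_1(\Theta)\text{ and some}\\
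\text{row-stochastic }K\text{ with }K_{mn}=0\text{ unless }E^1_m\subseteq E^2_n.
\end{gathered}
\end{equation}
Their Theorem 4.1 shows that \eqref{eq:E} is equivalent to inclusion of the sets of mediation outcomes, and also to dominance of the sender's best mediated payoff, across all environments with type-independent \(v\). The next lemma is a variant of their Theorem 4.3 and follows their argument.\footnote{They use sequential equilibrium, and prove that \eqref{eq:G} characterizes inclusion of outcomes across environments in which no two types rank two actions strictly oppositely. We leave beliefs after null signals unrestricted and allow all preferences, including indifference. Our results on exact dominance are statements about \eqref{eq:E} and \eqref{eq:G}, so they apply equally under their interpretation.}

\begin{lemma}\label{lem:G}
\(\cE^1\gG\cE^2\) if and only if, in every environment, each mediation outcome under \(\cE^2\) is a mediation outcome under \(\cE^1\).
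\end{lemma}

We use two operations on evidence structures. The first adds cheap talk. In \(k\cE\), the sender attaches any of \(k\) labels to his message, so that each message is replaced by \(k\) copies with the same set. This amounts to \(\log_2k\) bits. Define
\[
\kappa(\cE^1,\cE^2)\coloneqq\min\{k\ge1\colon k\cE^1\gG\cE^2\},
\]
with \(\min\varnothing=\infty\). Additional labels can be left unused, so every larger \(k\) also suffices.

The second operation replicates issues. In \(\cE_t\), types lie in \(\Theta^t\), messages lie in \(M^t\), and the message \((m_1,\dots,m_t)\) has the set \(E_{m_1}\times\dots\times E_{m_t}\). Environments on \(\Theta^t\) are unrestricted. We write
\[
\kappa_t\coloneqq\kappa(\cE^1_t,\cE^2_t),\qquad
\kappa^{\mathrm E}_t\coloneqq\min\{k\ge1\colon k\cE^1_t\succeq\cE^2_t\}.
\]
In both definitions, a single label accompanies the entire vector of messages.

\section{Evidence and the need for cheap talk}\label{sec:one}

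How large is \(\kappa=\kappa(\cE^1,\cE^2)\)? This section answers the question up to a logarithmic factor. Proofs of all results are in the appendix.

Let \(\Pi\coloneqq\{(\theta,n)\colon\theta\in E^2_n\}\) be the set of feasible \emph{pairs} under \(\cE^2\), and let \(N\coloneqq|\Pi|\). The \emph{substitutes} for a pair are the messages in
\[
I(\theta,n)\coloneqq\{m\in M^1\colon\theta\in E^1_m\subseteq E^2_n\}.
\]
A substitute is available to \(\theta\) and proves at least as much as \(n\). Every pair has a substitute exactly when \(\cP_2\subseteq\cP_1\).

A \emph{naming rule} is a map \(x\colon M^1\to\Delta(\Theta)\), and a \emph{quoting rule} is a map \(y\colon M^1\to\Delta(M^2)\). They give each pair the weights
\begin{equation}\label{eq:XY}
X(\theta,n)\coloneqq\sum_{m\in I(\theta,n)}x(\theta\mid m),\qquad
Y(\theta,n)\coloneqq\sum_{m\in I(\theta,n)}y(n\mid m).
\end{equation}
Consider the linear program
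\[
\rho\coloneqq\max_{x,y}\ \min_{\pi\in\Pi}\ \bigl[X(\pi)+Y(\pi)\bigr].
\]

\begin{theorem}\label{thm:one}
If \(\cP_2\not\subseteq\cP_1\), then \(\kappa=\infty\). Otherwise \(\rho>0\) and
\[
\frac1\rho\ \le\ \kappa\ \le\ 1+\frac{2\ln N}{\rho}.
\]
\end{theorem}

For the upper bound, each labeled message is assigned at random either to a type or to a message of \(\cE^2\). With enough labels, every pair \((\theta,n)\) has a substitute that names \(\theta\) or quotes \(n\). Type \(\theta\) sends this substitute whenever he would have sent \(n\). The same assignment serves for every environment and every outcome.

The lower bound must account for all other garblings, including those in which many types share a message that is converted into many different messages. Given generic weights \(\lambda\) on the pairs, we let each type send \(n\) with probability proportional to a high power of \(\lambda(\theta,n)\). Each message of \(\cE^1\) contributes a rank-one matrix to \(S^1K\). We show that the pairs to which it makes a substantial contribution contain no cycle, and that their total weight is then essentially no larger than that of one row plus one column. A row is what a name covers, and a column is what a quotation covers.

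The next result explains why Theorem~\ref{thm:one} is an approximation.

\begin{proposition}\label{prop:hard}
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Deciding \eqref{eq:E} and deciding \eqref{eq:G} are both NP-hard, even when \(\cE^2\) consists of three common messages.
\item There are structures with \(N\) arbitrarily large such that some quoting rule gives \(Y>1\) at every pair, and hence \(\rho>1\), while \(\kappa>(\ln N)/7\).
\end{enumerate}
\end{proposition}

With \(t\) issues there are \(N^t\) pairs, so the gap between the bounds in Theorem~\ref{thm:one} is only of order \(t\). It does not affect exponential growth rates. The remaining difficulty is that the linear program itself is exponentially large.

\section{Ranking evidence structures in large samples}\label{sec:large}

We now express the growth rates of \(\kappa^{\mathrm E}_t\) and \(\kappa_t\) in terms of a single issue. We begin with type-independent preferences, under an assumption that makes naming useless. We then treat general preferences without that assumption.

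\subsection{Type-independent sender preferences}

For nonempty \(B\in\cP_2\), let \(\Pi_B\coloneqq\{(\theta,n)\in\Pi\colon n\in M^2_B\}\), and define
\[
\eta_B\coloneqq\max_{y\colon M^1_B\to\Delta(M^2_B)}\ \min_{(\theta,n)\in\Pi_B}\ \sum_{m\in M^1_B\colon\theta\in E^1_m}y(n\mid m),
\qquad
\eta\coloneqq\min_{\varnothing\ne B\in\cP_2}\eta_B.
\]
Call two types \emph{twins} if, under each of the two structures, they can send the same messages. Twins differ only in information that neither structure can verify.

\begin{theorem}\label{thm:indep}
Suppose \(\cP_2\subseteq\cP_1\). Then \(\kappa^{\mathrm E}_t\le1+t\,\eta^{-t}\ln N\) for every \(t\). If, in addition, every class of twins has at least \(|M^2|\) members, then \(\kappa^{\mathrm E}_t\ge\eta^{-t}\), and so
\[
\lim_{t\to\infty}\frac1t\ln\kappa^{\mathrm E}_t=\max\{0,-\ln\eta\}.
\]
Computing \(\max\{1,1/\eta\}\) is NP-hard even under both assumptions.
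\end{theorem}

Condition \eqref{eq:E} on \(t\) issues involves every provable subset of \(\Theta^t\), and such a set need not be a product. The proof handles an arbitrary set by translating messages one issue at a time, using the quoting rule for the section of the set determined by the other messages. Under the assumption on twins, product sets are therefore asymptotically the hardest ones. The computational difficulty comes from finding the hardest set \(B\) for a single issue.

\subsection{General sender preferences}

With \(X\) and \(Y\) as in \eqref{eq:XY} and the convention \(0^0=1\), define
\begin{equation}\label{eq:gamma}
\gamma\coloneqq\max_{s\in[0,1]}\ \max_{x,y}\ \min_{\pi\in\Pi}\ X(\pi)^s\,Y(\pi)^{1-s}.
\end{equation}
The objective is upper semicontinuous, so the maximum is attained.\footnote{The logarithm of the objective is concave in the variables \((s,\,sx,\,(1-s)y)\), because \((s,z)\mapsto s\ln(z/s)\) is concave. Thus \(\ln\gamma\) is the value of a concave program with \(1+|M^1|(|\Theta|+|M^2|)\) variables.} If \(\cP_2\not\subseteq\cP_1\), then \(\gamma=0\). In that case a pair without a substitute can be repeated on every issue, so \(\kappa_t=\infty\) for all \(t\) by Theorem~\ref{thm:one}. Our main theorem covers all remaining cases.

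\begin{theorem}\label{thm:main}
Suppose \(\cP_2\subseteq\cP_1\). There is a constant \(c>0\) such that, for every \(t\ge1\),
\begin{equation}\label{eq:main}
c\,(t+1)^{-N}\gamma^{-t}\ \le\ \kappa_t\ \le\ 1+2t\,\gamma^{-t}\ln N.
\end{equation}
Hence \(\frac1t\ln\kappa_t\to\max\{0,-\ln\gamma\}\). Moreover:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If \(\gamma>1\), then \(\cE^1_t\gG\cE^2_t\) for all sufficiently large \(t\).
\item If \(\gamma=1\), then \(k\cE^1_t\gG\cE^2_t\) whenever \(k>2t\ln N\).
\item If \(\gamma<1\), let \((k_t)\) be positive integers with \(\limsup k_t^{1/t}<1/\gamma\), and let \(0<\varepsilon<1/(|\Theta|+1)\). For all sufficiently large \(t\), there are an environment and a mediation outcome \(q\) under \(\cE^2_t\) such that every mediation outcome under \(k_t\cE^1_t\) differs from \(q\), at some type, by more than \(\varepsilon\) in total variation.
\end{enumerate}
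\end{theorem}

To see where the geometric mean comes from, apply the same naming and quoting rules to every issue. The weights of a sequence of pairs are then the products of the weights of its components. If \(X^sY^{1-s}\ge1\) on every issue with the same \(s\), then at least one of the two products is at least one. Depending on its composition, each sequence is served either by naming the whole type or by quoting the whole message.

For the converse, a separation argument yields one distribution on pairs under which the expectations of both \(\ln X\) and \(\ln Y\) are at most \(\ln\gamma\), for all rules. On sequences with approximately this empirical distribution, we show that rules linking the issues do essentially no better than product rules. The lower bound of Section~\ref{sec:one} then rules out every other garbling. That bound uses strategies with very small probabilities, but part (iii) shows that the conclusion does not depend on them.\footnote{The environment in part (iii) has \(u\equiv0\), so off-path beliefs play no role, and it can be read as a mechanism design problem with commitment. Sender types in that environment may rank actions oppositely.}

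Say that \(\cE^1\) \emph{dominates \(\cE^2\) in large samples} if \(\frac1t\ln\kappa_t\to0\), so that the cheap talk required per issue vanishes. By Theorem~\ref{thm:main} and the remark preceding it, this holds if and only if \(\gamma\ge1\).

An example illustrates the criterion. There are thirteen types, and \(\cE^2\) consists of three common messages. Under \(\cE^1\) there is one common message, one message that only type \(\theta_0\) can send, and \(d\) messages available exactly to the other twelve types.

Let \(d=2\). Then \(\cE^1\gG\cE^2\): the exclusive message names \(\theta_0\), and the other three messages quote the three messages of \(\cE^2\). With two issues, however, the twelve types \((\theta_0,\theta)\) with \(\theta\ne\theta_0\) share six messages under \(\cE^1_2\), whereas \(\cE^2_2\) lets them separate into nine groups. The failure persists at an exponential rate. Over the pairs of the twelve types other than \(\theta_0\), the average of \(X\) is at most \(1/4\) and that of \(Y\) is at most \(1\), so \(\gamma\ge1\) would require \(s=0\). But the average of \(Y\) over the pairs of \(\theta_0\) is at most \(2/3\). Hence \(\gamma<1\). Naming one issue and quoting another does not work, because the report on the first issue may depend on the type on the second.

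Now let \(d=8\). Quoting alone (\(s=0\)) achieves at most \(2/3\) in \eqref{eq:gamma}, and naming alone (\(s=1\)) at most \(10/13\). Let the common and exclusive messages name \(\theta_0\), let the other messages name the twelve types uniformly, and let all messages quote uniformly. Then \((X,Y)=(2,2/3)\) at \(\theta_0\) and \((X,Y)=(2/3,3)\) elsewhere. Taking \(s=1/2\) gives \(\gamma\ge2/\sqrt3>1\), so interior exponents are needed.

Proposition~\ref{prop:hard}(ii) provides structures with \(\gamma>1\) for which dominance fails on one issue. Thus neither the one-issue order nor the large-sample order implies the other.

Finally, we determine which structures are equivalent. \citet{wz} introduce the following richness condition:
\begin{equation}\tag{H}\label{eq:H}
\begin{gathered}
\text{for every nonempty }B\in\cP,\text{ the types in }B\text{ can be assigned}\\
\text{distinct messages }m_\theta\text{ with }\theta\in E_{m_\theta}\subseteq B.
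\end{gathered}
\end{equation}

\begin{corollary}\label{cor:class}
Two evidence structures dominate each other in large samples if and only if at least one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item They are identical up to renaming messages.
\item They have the same provable sets, and both satisfy \eqref{eq:H}.
\end{enumerate}
\end{corollary}

If \eqref{eq:H} fails at even one set, then every message of the structure matters in large samples, including a second copy of a message that already identifies its sender. The sender can use such a copy to describe other issues on which his vocabulary is too small.

\begin{thebibliography}{99}

\bibitem[Auletta et~al.(2011)]{appv}
Auletta, V., P. Penna, G. Persiano, and C. Ventre (2011). Alternatives to truthfulness are hard to recognize. \emph{Autonomous Agents and Multi-Agent Systems} 22, 200--216.

\bibitem[Blackwell(1953)]{blackwell}
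Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.

\bibitem[Bull and Watson(2007)]{bw}
Bull, J. and J. Watson (2007). Hard evidence and mechanism design. \emph{Games and Economic Behavior} 58, 75--93.

\bibitem[Chor and Goldreich(1988)]{cg}
Chor, B. and O. Goldreich (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM Journal on Computing} 17, 230--261.

\bibitem[Cover and Thomas(2006)]{ct}
Cover, T. M. and J. A. Thomas (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.

\bibitem[Cubitt et~al.(2011)]{clmw}
Cubitt, T. S., D. Leung, W. Matthews, and A. Winter (2011). Zero-error channel capacity and simulation assisted by non-local correlations. \emph{IEEE Transactions on Information Theory} 57, 5509--5523.

\bibitem[Deneckere and Severinov(2008)]{ds}
Deneckere, R. and S. Severinov (2008). Mechanism design with partial state verifiability. \emph{Games and Economic Behavior} 64, 487--513.

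\bibitem[Develin et~al.(2005)]{dss}
Develin, M., F. Santos, and B. Sturmfels (2005). On the rank of a tropical matrix. In \emph{Combinatorial and Computational Geometry}, MSRI Publications 52, 213--242.

\bibitem[Farooq et~al.(2024)]{ffht}
Farooq, M. U., T. Fritz, E. Haapasalo, and M. Tomamichel (2024). Matrix majorization in large samples. \emph{IEEE Transactions on Information Theory} 70, 3118--3144.

\bibitem[Feige et~al.(2002)]{fhks}
Feige, U., M. M. Halld\'orsson, G. Kortsarz, and A. Srinivasan (2002). Approximating the domatic number. \emph{SIAM Journal on Computing} 32, 172--195.

\bibitem[Forges and Koessler(2005)]{fk}
Forges, F. and F. Koessler (2005). Communication equilibria with partially verifiable types. \emph{Journal of Mathematical Economics} 41, 793--811.

\bibitem[Gelfand and Pinsker(1980)]{gp}
Gelfand, S. I. and M. S. Pinsker (1980). Coding for channel with random parameters. \emph{Problems of Control and Information Theory} 9, 19--31.

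\bibitem[Green and Laffont(1986)]{gl}
Green, J. R. and J.-J. Laffont (1986). Partially verifiable information and mechanism design. \emph{Review of Economic Studies} 53, 447--456.

\bibitem[Karp(1972)]{karp}
Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.

\bibitem[Kuznetsov and Tsybakov(1974)]{kt}
Kuznetsov, A. V. and B. S. Tsybakov (1974). Coding in a memory with defective cells. \emph{Problemy Peredachi Informatsii} 10(2), 52--60.

\bibitem[Le et~al.(2023)]{lrg}
Le, Q.-T., E. Riccietti, and R. Gribonval (2023). Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. \emph{SIAM Journal on Matrix Analysis and Applications} 44. arXiv:2112.00386.

\bibitem[Lov\'asz(1973)]{lovasz}
Lov\'asz, L. (1973). Coverings and colorings of hypergraphs. In \emph{Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing}, 3--12.

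\bibitem[Mu et~al.(2021)]{mpst}
Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021). From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica} 89, 475--506.

\bibitem[Shannon(1956)]{shannon}
Shannon, C. E. (1956). The zero error capacity of a noisy channel. \emph{IRE Transactions on Information Theory} 2(3), 8--19.

\bibitem[Whitmeyer and Zhang(2026)]{wz}
Whitmeyer, M. and K. Zhang (2026). Mediated disclosure. arXiv:2610.36490.

\end{thebibliography}

\appendix
\section{Proofs}

For \(m\in M^1\), let \(D_m\coloneqq\{n\in M^2\colon E^1_m\subseteq E^2_n\}\). This set contains every common message of \(\cE^2\). The pairs for which \(m\) is a substitute form the rectangle \(R_m\coloneqq E^1_m\times D_m\subseteq\Pi\). For \(\lambda\in\R^\Pi_+\), define
\begin{equation}\label{eq:ab}
\begin{aligned}
\alpha(\lambda)&\coloneqq\sum_{m\in M^1}\max_{\theta\in E^1_m}\sum_{n\in D_m}\lambda(\theta,n)=\max_x\sum_{\pi\in\Pi}\lambda(\pi)X(\pi),\\
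\beta(\lambda)&\coloneqq\sum_{m\in M^1}\max_{n\in D_m}\sum_{\theta\in E^1_m}\lambda(\theta,n)=\max_y\sum_{\pi\in\Pi}\lambda(\pi)Y(\pi).
\end{aligned}
\end{equation}
Both functions are continuous, nondecreasing, and positively homogeneous. Both are multiplied by \(k\) when \(\cE^1\) is replaced by \(k\cE^1\).

Write \(\alpha_t,\beta_t\) for these functions with \(t\) issues. The set of pairs is then \(\Pi^t\). A product of nonempty sets is contained in another product exactly when the inclusion holds in each coordinate, so \(I(\pi_1,\dots,\pi_t)=\prod_jI(\pi_j)\). For \(\lambda^{\otimes t}(\pi_1,\dots,\pi_t)\coloneqq\prod_j\lambda(\pi_j)\), the sums and maxima in \eqref{eq:ab} therefore factor:
\begin{equation}\label{eq:mult}
\alpha_t(\lambda^{\otimes t})=\alpha(\lambda)^t,\qquad\beta_t(\lambda^{\otimes t})=\beta(\lambda)^t.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:G}}

\begin{proof}
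Suppose \eqref{eq:G} holds, and take an equilibrium under \(\cE^2\) with reporting matrix \(S^2=S^1K\). Under \(\cE^1\), let the sender use \(S^1\), and let the mediator apply \(K\) followed by the original map. The joint distribution of types and signals is unchanged, so the receiver's strategy and beliefs can be retained. Each type obtains his original payoff. Any message available to him is converted into messages that were available to him under \(\cE^2\), so it yields no more than that payoff.

For the converse, consider the \emph{test environment} for \(\cE^2\), with any full-support prior and
\begin{equation}\label{eq:test}
A=M^2,\qquad u\equiv0,\qquad v(n,\theta)=\one\{\theta\notin E^2_n\}.
\end{equation}
If the mediator passes on the message and the receiver chooses it as her action, every available message pays zero. Thus every \(S^2\in\Sigma_2(\Theta)\) is a mediation outcome under \(\cE^2\). Suppose an equilibrium under \(\cE^1\) has the same outcome. Let \(S^1\) be its reporting matrix and \(K_{mn}\) the probability of action \(n\) after message \(m\). Then \(S^2=S^1K\), and every type receives zero. If \(K_{mn}>0\), a type in \(E^1_m\setminus E^2_n\) would gain by sending \(m\). Hence \(E^1_m\subseteq E^2_n\).
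\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

We prove one lemma for each bound.

\begin{lemma}\label{lem:round}
If some rules satisfy \(X(\pi)+Y(\pi)\ge b>0\) for all \(\pi\in\Pi\), and \(k>2(\ln N)/b\), then \(k\cE^1\gG\cE^2\).
\end{lemma}

\begin{proof}
Treat the labeled copies of all messages independently. With probability \(1/2\), assign a copy of \(m\) to a type drawn from \(x(\cdot\mid m)\). Otherwise assign it to a message drawn from \(y(\cdot\mid m)\). The probability that no copy of any substitute for \((\theta,n)\) is assigned to \(\theta\) or to \(n\) is
\[
\prod_{m\in I(\theta,n)}\Bigl(1-\frac{x(\theta\mid m)+y(n\mid m)}2\Bigr)^k\le e^{-kb/2}<\frac1N.
\]
So there is an assignment under which every pair \((\theta,n)\) has a labeled substitute \(f(\theta,n)\) assigned to \(\theta\) or to \(n\).

Fix \(S^2\in\Sigma_2(\Theta)\). For each labeled message \(m\), put
\[
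S^1_{\theta m}\coloneqq\sum_{n\colon f(\theta,n)=m}S^2_{\theta n}.
\]
This is a reporting matrix under \(k\cE^1\). If no type uses \(m\), let \(K\) convert it into a common message. If \(m\) is used and assigned to a message \(n\), set \(K_{mn}=1\). If \(m\) is used and assigned to a type \(\theta\), then only \(\theta\) uses it, and we set \(K_{mn}=S^2_{\theta n}\one\{f(\theta,n)=m\}/S^1_{\theta m}\). In each case the row of \(K\) is a probability distribution, \(K_{mn}>0\) implies \(E^1_m\subseteq E^2_n\), and
\[
S^1_{\theta m}K_{mn}=S^2_{\theta n}\one\{f(\theta,n)=m\}\qquad\text{for all }\theta,n,
\]
where the indicator is zero outside \(\Pi\). Summing over \(m\) gives \(S^1K=S^2\).
\end{proof}

\begin{lemma}\label{lem:forest}
If \(k\cE^1\gG\cE^2\), then \(\sum_{\pi\in\Pi}\lambda(\pi)\le k\,[\alpha(\lambda)+\beta(\lambda)]\) for every \(\lambda\in\R^\Pi_+\).
\end{lemma}

\begin{proof}
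Replacing \(\cE^1\) by \(k\cE^1\), we may take \(k=1\). By continuity, we may assume that \(\lambda\) is strictly positive and that the numbers \(\ln\lambda(\pi)\) are linearly independent over the rationals, since such vectors are dense.

For a positive integer \(r\), let \(z_\theta\coloneqq\sum_{n\colon(\theta,n)\in\Pi}\lambda(\theta,n)^r\), and consider the reporting matrix with \(S^2_{\theta n}=\lambda(\theta,n)^r/z_\theta\) on \(\Pi\). Take \(S^1,K\) from \eqref{eq:G} and put
\[
g_m(\theta)\coloneqq(z_\theta S^1_{\theta m})^{1/r},\qquad h_m(n)\coloneqq K_{mn}^{1/r},\qquad c_r\coloneqq|M^1|^{1/r}.
\]
For every pair,
\[
\lambda(\theta,n)^r=\sum_{m\in I(\theta,n)}\bigl[g_m(\theta)h_m(n)\bigr]^r.
\]
Each term is at most the sum, so
\begin{equation}\label{eq:below}
g_m(\theta)h_m(n)\le\lambda(\theta,n)\qquad\text{on }R_m.
\end{equation}
Some term is at least the sum divided by \(|M^1|\), so \(\Pi\) is covered by the sets
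\[
F_m\coloneqq\{(\theta,n)\in R_m\colon\lambda(\theta,n)\le c_r\,g_m(\theta)h_m(n)\}.
\]
View \(\Pi\) as the edge set of a bipartite graph on \(\Theta\) and \(M^2\).

\begin{claim}
For all sufficiently large \(r\), no \(F_m\) contains a cycle.
\end{claim}

\begin{proof}[Proof of the claim]
Along any cycle in \(\Pi\), the alternating sum of \(\ln\lambda\) is nonzero by linear independence. There are finitely many cycles, so these sums are bounded away from zero by a constant that does not depend on \(r\). Along a cycle in \(F_m\), the alternating sum of \(\ln g_m(\theta)+\ln h_m(n)\) is zero, because each vertex appears once with each sign. On \(F_m\), this expression differs from \(\ln\lambda(\theta,n)\) by at most \(\ln c_r\). The alternating sum of \(\ln\lambda\) is therefore at most \(N\ln c_r\) in absolute value. Since \(c_r\to1\), this is impossible for large \(r\).
\end{proof}

Fix such an \(r\) and a message \(m\). Root each tree of \(F_m\), and charge each edge to its endpoint farther from the root. Each vertex is charged at most once. Let \(\theta^*\) maximize \(g_m\) on \(E^1_m\), and let \(n^*\) maximize \(h_m\) on \(D_m\). Then
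\begin{align*}
\sum_{(\theta,n)\in F_m}g_m(\theta)h_m(n)
&\le\sum_{n\in D_m}g_m(\theta^*)h_m(n)+\sum_{\theta\in E^1_m}g_m(\theta)h_m(n^*)\\
&\le\sum_{n\in D_m}\lambda(\theta^*,n)+\sum_{\theta\in E^1_m}\lambda(\theta,n^*),
\end{align*}
where the second inequality uses \eqref{eq:below}. Summing over \(m\) and using the definition of \(F_m\) gives \(\sum_\pi\lambda(\pi)\le c_r[\alpha(\lambda)+\beta(\lambda)]\). Let \(r\to\infty\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If some pair has no substitute, its indicator \(\lambda\) has \(\alpha(\lambda)=\beta(\lambda)=0\), and Lemma~\ref{lem:forest} gives \(\kappa=\infty\). Otherwise, uniform rules show that \(\rho>0\). By the minimax theorem and \eqref{eq:ab},
\[
\rho=\min_{\lambda\in\Delta(\Pi)}\,[\alpha(\lambda)+\beta(\lambda)].
\]
Lemma~\ref{lem:forest} applied to a minimizer gives \(\kappa\ge1/\rho\). Lemma~\ref{lem:round} with \(b=\rho\) and \(k=1+\lfloor2(\ln N)/\rho\rfloor\) gives the upper bound.
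\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

\begin{proof}
Take a hypergraph with vertex set \(V\) and a nonempty family \(\mathcal F\) of nonempty edges covering \(V\). Fix \(r\ge2\), and let \(\Theta=\mathcal F\times\{1,\dots,r\}\). Let \(\cE^2\) consist of common messages \(1,\dots,r\). Let \(\cE^1\) have one common message and, for each \(w\in V\), a message available to the types \((e,j)\) with \(w\in e\). All messages of \(\cE^2\) are common, so \eqref{eq:E} and \eqref{eq:G} coincide.

We have \(k\cE^1\gG\cE^2\) if and only if the labeled messages can be colored with \(1,\dots,r\) so that every type can send every color. Given such a coloring, convert each message into its color. Conversely, factor the reporting matrix in which \((e,j)\) sends \(j\). Every message used by \((e,j)\) must be converted into \(j\) with probability one, and it is available to all types \((e,j')\). Color the used messages accordingly and the others arbitrarily.

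\emph{Part (i).} Take \(r=3\) and \(k=1\). The common message supplies one color to every type. The required coloring therefore exists exactly when \(V\) can be colored with the other two colors so that each edge contains both. This problem is NP-complete \citep{lovasz}.

\emph{Part (ii).} Let \(|V|=2r\), and let \(\mathcal F\) consist of all \(r\)-element subsets. Every pair has \(r+1\) substitutes, so uniform quoting gives \(Y=(r+1)/r\). Suppose \(k\) labels suffice. At least \(r-k\) colors are absent from the copies of the common message. Each of them must appear at \(r+1\) or more vertices, or else some edge misses it. Thus \((r-k)(r+1)\le2rk\), which gives \(k>r/3\). Finally, \(N=r^2\binom{2r}r\), so \(\ln N\le2\ln r+r\ln4<7r/3\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:indep}}

\begin{proof}
\emph{Upper bound.} Since \(\cP_2\subseteq\cP_1\), uniform rules show that \(\eta>0\). For every \(B\subseteq\Theta\) there is a substochastic matrix \(y_B\) from \(M^1_B\) to \(M^2_B\) such that
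\begin{equation}\label{eq:yB}
\sum_{m\in M^1_B\colon\theta\in E^1_m}y_B(n\mid m)\ge\eta\qquad\text{whenever }\theta\in E^2_n\subseteq B.
\end{equation}
Indeed, if \(M^2_B\) is empty there is nothing to prove. Otherwise take an optimal rule for the largest subset of \(B\) in \(\cP_2\), and extend it by zero.

Now fix a nonempty \(B\subseteq\Theta^t\) that is provable under \(\cE^2_t\). For \(0\le j\le t\) and \(z\in(M^2)^j\times(M^1)^{t-j}\), let \(E(z)\) be the product of the sets of its coordinates. Let \(Z_j\) consist of those \(z\) with \(E(z)\subseteq B\). Define a substochastic matrix \(Q_j\) from \(Z_{j-1}\) to \(Z_j\) that changes only coordinate \(j\), as follows. Given the other coordinates, put
\[
B'\coloneqq\Bigl\{\theta'\in\Theta\colon\prod_{l<j}E^2_{z_l}\times\{\theta'\}\times\prod_{l>j}E^1_{z_l}\subseteq B\Bigr\}.
\]
Placing \(m\) in coordinate \(j\) gives an element of \(Z_{j-1}\) exactly when \(m\in M^1_{B'}\). Placing \(n\) there gives an element of \(Z_j\) exactly when \(n\in M^2_{B'}\). Let \(Q_j\) replace \(m\) by \(n\) with weight \(y_{B'}(n\mid m)\). By \eqref{eq:yB}, for all \(z'\in Z_j\) and \(\theta\in E(z')\),
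\[
\sum_{z\in Z_{j-1}\colon\theta\in E(z)}Q_j(z,z')\ge\eta.
\]
By induction, \(Q=Q_1\cdots Q_t\) satisfies \(\sum_{m\in Z_0\colon\theta\in E(m)}Q(m,n)\ge\eta^t\) for all \(n\in Z_t\) and \(\theta\in E(n)\). Increase entries of \(Q\), if necessary, to make it stochastic.

Independently assign each of the \(k\) copies of each \(m\in Z_0\) to a message drawn from \(Q(m,\cdot)\). Given \(n\in Z_t\) and \(\theta\in E(n)\), the probability that no copy available to \(\theta\) is assigned to \(n\) is at most \(\exp(-k\eta^t)\). There are at most \(N^t\) such pairs. If \(k>t\eta^{-t}\ln N\), some assignment therefore serves all of them. Any reporting matrix on \(B\) under \(\cE^2_t\) is then reproduced by having each type draw \(n\) from his row and send an available copy assigned to \(n\). The bound on \(k\) does not depend on \(B\), so \(k\cE^1_t\succeq\cE^2_t\).

\emph{Lower bound.} Choose a nonempty \(B\in\cP_2\) with \(\eta_B=\eta\). By the minimax theorem there is \(\lambda\in\Delta(\Pi_B)\), extended by zero, with
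\[
\sum_{m\in M^1_B}\ \max_{n\in M^2_B}\ \sum_{\theta\in E^1_m}\lambda(\theta,n)=\eta.
\]
The set \(B\) is a union of classes of twins. By the assumption on their size, there is a pure strategy \(f\colon B\to M^2_B\) under which each class uses every message in \(M^2_B\) available to it. Apply \(f\) issue by issue on \(B^t\), and suppose that the resulting matrix factors as \(S^1K\) under \(k\cE^1_t\), as required by \eqref{eq:E}.

For \((\theta,n)\in\Pi_B^t\), some type that is a twin of \(\theta\) on every issue sends \(n\). Any labeled message \(m\) that he uses under \(S^1\) is a copy of an element of \((M^1_B)^t\), is available to \(\theta\), and has \(K_{mn}=1\). Summing over such labeled copies gives
\[
1=\sum_{(\theta,n)}\lambda^{\otimes t}(\theta,n)
\le\sum_m\sum_nK_{mn}\sum_{\theta\in E^1_m}\lambda^{\otimes t}(\theta,n)\le k\eta^t.
\]

\emph{Hardness.} Take a graph with nonempty vertex set \(V\). Partition \(\Theta\) into classes \(C\), \(C'\), and \(C_w\) for \(w\in V\), each of size \(|V|+1\). Let \(\cE^2\) have one common message and a message \(n_w\) with set \(C\cup C_w\) for each \(w\). Let \(\cE^1\) have one message with set \(C\), one with set \(C_w\) for each \(w\), \(|V|+1\) with set \(C\cup C_w\cup C_{w'}\) for each edge \(ww'\), and \(|V|+1\) common messages. Both assumptions of the theorem hold.

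The nonempty sets in \(\cP_2\) are \(\Theta\) and \(B_J=C\cup\bigcup_{w\in J}C_w\) for nonempty \(J\subseteq V\). The common messages can quote all of \(M^2\), so \(\eta_\Theta\ge1\). Within \(B_J\), let the message with set \(C_w\) quote \(n_w\); this gives weight one to the pairs of types in \(C_w\). If \(J\) contains an edge, the messages for that edge can quote all the \(n_w\), \(w\in J\), for the types in \(C\). Hence \(\eta_{B_J}\ge1\). If \(J\) is independent, the types in \(C\) have only one message in \(M^1_{B_J}\), and \(\eta_{B_J}=1/|J|\). Thus \(1/\eta\) is the size of a largest independent set, which is NP-hard to compute \citep{karp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first find a set of pairs that is difficult for both naming and quoting.

\begin{lemma}\label{lem:T}
Suppose \(\cP_2\subseteq\cP_1\). There is a constant \(C\) such that, for every \(t\), some nonempty \(T\subseteq\Pi^t\) satisfies
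\begin{equation}\label{eq:T}
\alpha_t(\one_T)+\beta_t(\one_T)\le C(t+1)^N\gamma^t|T|.
\end{equation}
\end{lemma}

\begin{proof}
Let \(\mathcal X,\mathcal Y\subseteq\R^\Pi_+\) be the sets of vectors \(X\) and \(Y\) generated by naming and quoting rules. They are compact and convex, and each contains a strictly positive vector. In particular, \(\gamma>0\).

\begin{claim}\label{claim:P}
There is \(P\in\Delta(\Pi)\) such that \(\sum_\pi P(\pi)\ln X(\pi)\le\ln\gamma\) for every \(X\in\mathcal X\), and \(\sum_\pi P(\pi)\ln Y(\pi)\le\ln\gamma\) for every \(Y\in\mathcal Y\), where the sums run over the support of \(P\).
\end{claim}

\begin{proof}[Proof of the claim]
Let \(\mathcal L_X\) be the set of \(z\in\R^\Pi\) such that \(e^z\le X\) coordinatewise for some \(X\in\mathcal X\), and define \(\mathcal L_Y\) likewise. These sets are nonempty, and they are convex because the exponential function is convex. Every point of the convex hull \(\mathcal L\) of their union thus has the form \(sz+(1-s)z'\) with \(z\in\mathcal L_X\), \(z'\in\mathcal L_Y\), and \(s\in[0,1]\). By \eqref{eq:gamma}, some coordinate of such a point is at most \(\ln\gamma\).

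Hence \(\mathcal L\) is disjoint from the open convex set \((\ln\gamma,\infty)^\Pi\). A nonzero vector separates the two sets. It is nonnegative because the second set is unbounded above in each coordinate. Normalizing gives \(P\in\Delta(\Pi)\) with \(P\cdot z\le\ln\gamma\) on \(\mathcal L\). This proves the inequalities for strictly positive \(X\) and \(Y\). The other cases follow by mixing with a strictly positive vector and passing to the limit.
\end{proof}

Let \(X^*\) and \(Y^*\) maximize the two sums in Claim~\ref{claim:P}. Both are positive on the support of \(P\). For any \(X\in\mathcal X\), the derivative of the first sum at \(X^*\) in the direction \(X-X^*\) is nonpositive, so \(\sum_\pi P(\pi)X(\pi)/X^*(\pi)\le1\).\footnote{This is the optimality condition for a log-optimal portfolio; see \citet[Chapter 16]{ct}.} The same holds for \(Y^*\). Setting the ratios \(P/X^*\) and \(P/Y^*\) to zero off the support of \(P\), we obtain from \eqref{eq:ab}
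\begin{equation}\label{eq:foc}
\alpha(P/X^*)\le1,\qquad\beta(P/Y^*)\le1.
\end{equation}

Partition \(\Pi^t\) according to the number of times each pair occurs. There are at most \((t+1)^N\) cells. Let \(T\) be a cell of maximal probability under \(P^{\otimes t}\), with counts \((t_\pi)\). These counts vanish off the support of \(P\). Since \(P^{\otimes t}\) is constant on \(T\),
\begin{equation}\label{eq:PT}
P^{\otimes t}\ge\frac1{(t+1)^N|T|}\qquad\text{on }T.
\end{equation}
Moving one count from \(\pi\) to \(\pi'\) cannot raise the multinomial probability of the cell. Therefore \(t_\pi P(\pi')\le(t_{\pi'}+1)P(\pi)\) for all \(\pi,\pi'\); the inequality is trivial if \(t_\pi=0\) or \(\pi=\pi'\). Summing over \(\pi'\) gives \(t_\pi-tP(\pi)\le NP(\pi)\). The differences on the left sum to zero, so
\[
\sum_\pi|t_\pi-tP(\pi)|\le2N.
\]
By Claim~\ref{claim:P}, there is consequently a constant \(C_0\), independent of \(t\), such that \((X^*)^{\otimes t}\le C_0\gamma^t\) and \((Y^*)^{\otimes t}\le C_0\gamma^t\) on \(T\). Together with \eqref{eq:PT}, this gives
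\[
\one_T\le C_0(t+1)^N\gamma^t|T|\,(P/X^*)^{\otimes t}\qquad\text{on }\Pi^t.
\]
Apply \(\alpha_t\), and use \eqref{eq:mult} and \eqref{eq:foc}, to obtain \(\alpha_t(\one_T)\le C_0(t+1)^N\gamma^t|T|\). The same argument with \(Y^*\) bounds \(\beta_t(\one_T)\). Take \(C=2C_0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \((s,x,y)\) attain \(\gamma\), and use \(x\) and \(y\) independently on each issue. The resulting weights on \(\Pi^t\) are \(X^{\otimes t}\) and \(Y^{\otimes t}\), and
\[
X^{\otimes t}+Y^{\otimes t}\ge(X^{\otimes t})^s(Y^{\otimes t})^{1-s}\ge\gamma^t.
\]
By Lemma~\ref{lem:round}, \(k\cE^1_t\gG\cE^2_t\) whenever \(k>2t\gamma^{-t}\ln N\). This proves the upper bound in \eqref{eq:main} and parts (i) and (ii). Applying Lemma~\ref{lem:forest} to \(\one_T\) and using \eqref{eq:T} gives \(|T|\le\kappa_tC(t+1)^N\gamma^t|T|\), which is the lower bound.

It remains to prove part (iii). From now on, \(\theta\) and \(n\) denote types and messages with \(t\) issues, and \(m\) denotes a message of \(k_t\cE^1_t\). Choose \(p\in(0,1/2)\) with
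\begin{equation}\label{eq:p}
(|\Theta|+1)\varepsilon+2p<1,
\end{equation}
and put \(L\coloneqq\lceil tp^{-2}\ln(2|\Theta||M^2|)\rceil\). Let \(T\) be as in Lemma~\ref{lem:T}.

\begin{claim}\label{claim:Gamma}
For all sufficiently large \(t\), there is \(\Gamma\subseteq T\) with \(|\Gamma|\ge p|T|/2\) such that every rectangle with at most \(L\) types and at most \(L\) messages contains at most \(2pL^2\) elements of \(\Gamma\).
\end{claim}

\begin{proof}[Proof of the claim]
Every pair has a substitute, so \(\alpha_t(\one_T)\ge1\). Since \(\gamma<1\), \eqref{eq:T} implies \(|T|\to\infty\). Include each element of \(T\) in \(\Gamma\) independently with probability \(p\). The first property holds with probability tending to one. By Hoeffding's inequality, a given rectangle violates the second with probability at most \(e^{-2p^2L^2}\). There are at most \((|\Theta||M^2|)^{tL}\le e^{p^2L^2}\) nonempty rectangles of the stated size. Hence the second property also holds with probability tending to one.
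\end{proof}

Let \(\Gamma(\theta)\coloneqq\{n\colon(\theta,n)\in\Gamma\}\). Let \(q(\theta)\) be uniform on \(\Gamma(\theta)\) if this set is nonempty, and concentrated on a common message otherwise. This is a reporting matrix, and hence a mediation outcome under \(\cE^2_t\) in the test environment \eqref{eq:test} for \(\cE^2_t\).

Suppose an equilibrium under \(k_t\cE^1_t\) has an outcome within \(\varepsilon\) of \(q\) at every type. Let \(S\) be its reporting matrix and \(K_{mn}\) the probability of action \(n\) after \(m\). Draw \(\theta\) with probability \(|\Gamma(\theta)|/|\Gamma|\), then \(m\) according to \(S\), and then \(n\) according to \(K\). The law of \((\theta,n)\) is within \(\varepsilon\) of the uniform distribution on \(\Gamma\). We derive three estimates.

First, every type receives at most \(\varepsilon\) in this equilibrium, because payoffs lie in \([0,1]\) and are zero under \(q\). Sender optimality gives
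\[
\sum_nK_{mn}\one\{\theta'\notin E^2_n\}\le\varepsilon\qquad\text{for every }m\text{ and every }\theta'\in E^1_m.
\]
If \(E^1_m\not\subseteq E^2_n\), the inclusion fails on some issue. Since both sets are products, at least a fraction \(1/|\Theta|\) of \(E^1_m\) then lies outside \(E^2_n\). Averaging the last display uniformly over \(\theta'\in E^1_m\), and then over \(m\), yields
\begin{equation}\label{eq:illegal}
\Pr\bigl[(\theta,n)\notin R_m\bigr]=\Pr\bigl[E^1_m\not\subseteq E^2_n\bigr]\le|\Theta|\varepsilon.
\end{equation}

Second, for each \(m\) of positive probability, call a type or an action \emph{heavy for \(m\)} if its conditional probability given \(m\) exceeds \(1/L\). There are at most \(L\) heavy types and at most \(L\) heavy actions. After the heavy entries are set to zero, each of the two conditional distributions is a vector with entries in \([0,1/L]\) and sum at most one. Such a vector is a convex combination of vectors \(\one_U/L\) with \(|U|\le L\).\footnote{This reduction to uniform distributions, combined with a random choice of \(\Gamma\), follows the argument for two-source extractors in \citet{cg}.} Given \(m\), the variables \(\theta\) and \(n\) are independent. Claim~\ref{claim:Gamma} therefore implies
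\begin{equation}\label{eq:light}
\Pr\bigl[(\theta,n)\in\Gamma,\text{ and neither }\theta\text{ nor }n\text{ is heavy for }m\bigr]\le2p.
\end{equation}

Third, let \(W\) be the set of \((\theta',n')\in T\) for which there is an \(m\) such that \((\theta',n')\in R_m\) and \(\theta'\) or \(n'\) is heavy for \(m\). Each \(m\) contributes at most \(L\) rows and \(L\) columns of \(T\cap R_m\). By \eqref{eq:ab} and \eqref{eq:T},
\[
\frac{|W|}{|\Gamma|}\le\frac{Lk_t\,[\alpha_t(\one_T)+\beta_t(\one_T)]}{p|T|/2}\le\frac{2C}{p}\,L(t+1)^Nk_t\gamma^t\eqqcolon\delta_t.
\]
Since \(L=O(t)\) and \(\limsup k_t^{1/t}<1/\gamma\), we have \(\delta_t\to0\).

If the realized \((\theta,n)\) lies in \(\Gamma\setminus W\), then either \((\theta,n)\notin R_m\), or neither coordinate is heavy for the realized \(m\). Combining \eqref{eq:illegal} and \eqref{eq:light},
\[
1-\delta_t-\varepsilon\le\Pr\bigl[(\theta,n)\in\Gamma\setminus W\bigr]\le|\Theta|\varepsilon+2p.
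\]
The number \(\delta_t\) does not depend on the equilibrium, so this contradicts \eqref{eq:p} for all sufficiently large \(t\).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:class}}

\begin{proof}
For an evidence structure and a nonempty set \(B\), let \(\nu(B)\) be the number of messages whose set is exactly \(B\). For provable \(B\), let \(U(B)\) consist of the types in \(B\) who belong to no provable proper subset of \(B\). If \(\theta\in U(B)\) and \(\theta\in E_m\subseteq B\), then \(E_m=B\).

\begin{claim}\label{claim:H}
Condition \eqref{eq:H} holds if and only if \(\nu(B)\ge|U(B)|\) for every nonempty provable \(B\). If \(\cE^1\) satisfies \eqref{eq:H} and \(\cP_2\subseteq\cP_1\), then \(\gamma\ge1\).
\end{claim}

\begin{proof}[Proof of the claim]
Under \eqref{eq:H}, the types in \(U(B)\) receive distinct messages with set \(B\), which gives the inequalities. Conversely, suppose the inequalities hold. For each nonempty provable \(B\), reserve a different message with set \(B\) for each type in \(U(B)\). Given a provable \(B\) and \(\theta\in B\), choose a minimal provable \(B'\subseteq B\) containing \(\theta\). Then \(\theta\in U(B')\), so a message with set \(B'\) is reserved for him alone. This proves \eqref{eq:H}. For the last assertion, let each reserved message of \(\cE^1\) name its owner. Taking \(B=E^2_n\) shows that \(X(\theta,n)\ge1\) for every pair, so \(s=1\) gives \(\gamma\ge1\).
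\end{proof}

Statement (i) clearly implies mutual dominance, and statement (ii) implies it by Claim~\ref{claim:H} and Theorem~\ref{thm:main}.

Conversely, suppose each structure dominates the other in large samples. Then they have the same provable sets, and hence the same sets \(U(B)\). Suppose statement (ii) fails. By Claim~\ref{claim:H}, after exchanging the structures if necessary, there is a provable \(B\) with
\[
\nu_1(B)<|U(B)|\qquad\text{and}\qquad\nu_1(B)\le\nu_2(B).
\]
Both counts are positive, because \(B\) is provable and \(U(B)\ne\varnothing\). Consider the pairs \((\theta,n)\) with \(\theta\in U(B)\) and \(E^2_n=B\). Their substitutes are exactly the \(\nu_1(B)\) messages with set \(B\). Take \((s,x,y)\) attaining \(\gamma\ge1\). Averaging the inequality \(1\le X^sY^{1-s}\le sX+(1-s)Y\) over these pairs gives
\[
1\le s\,\frac{\nu_1(B)}{|U(B)|}+(1-s)\,\frac{\nu_1(B)}{\nu_2(B)}.
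\]
This forces \(s=0\) and \(\nu_1(B)=\nu_2(B)\). In particular, \(Y\ge1\) on all of \(\Pi\). For every \(B'\subseteq\Theta\) and \(\theta\in B'\), it follows that
\[
\bigl|\{n\colon\theta\in E^2_n\subseteq B'\}\bigr|\le\sum_{n\colon\theta\in E^2_n\subseteq B'}Y(\theta,n)\le\bigl|\{m\colon\theta\in E^1_m\subseteq B'\}\bigr|.
\]
Since \(\nu_1(B)=\nu_2(B)\), the same argument applies with the structures exchanged, so the two outer counts are equal. Induction on \(|B'|\) gives \(\nu_1(B')=\nu_2(B')\) for every nonempty \(B'\). This is statement (i).
\end{proof}

\end{document}
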